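# Jittering Is Near-Optimally Robust for Arbitrary Signal Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding Gaussian noise to the measurements during training, known as jittering, is a cheap substitute for adversarial training of reconstruction methods. Its optimality has been proved for linear denoisers of a Gaussian signal in a subspace. We show that jittering is near-optimal among all estimators, for every signal distribution of finite variance and in every dimension.

For denoising under adversarial perturbations of bounded average energy, the minimizer of the jittering risk has worst-case root-mean-squared error at most $1+\sqrt5$ times the optimum. One scalar equation gives the jittering level and, up to this factor, the optimal error. The factor cannot be reduced below $2$, and without jittering it is unbounded.

For forward operators with condition number $K$, jittering loses at most a factor of order $K^2$ in risk, and this order is attained. Random measurements remove the loss: after a constant fraction of Gaussian measurements is appended to any inverse problem, jittering matches the best robust estimator for the original problem up to a constant factor and the usual noise term.

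## 1 Introduction

Neural networks for image reconstruction can be sensitive to small adversarial changes of their input [Ant+20]. Experiments show that training with extra Gaussian noise removes much of this sensitivity [GMM23, KSH23]. For denoising natural images, Krainovic, Soltanolkotabi, and Heckel [KSH23] found jittering to be as effective as adversarial training. They proved the equivalence for symmetric linear estimators and a Gaussian signal in a subspace.

In that model both methods produce a scaled projection, so it suffices to match one scalar. Images are not Gaussian and networks are not linear. In high dimensions, a perturbed measurement can also lie where the jittered training data has almost no mass. It is therefore unclear why jittering should work in general.

We study this question for a signal $x\in\mathbb R^n$ with an arbitrary distribution, measured as $y=\mathcal A(x)+\sigma z\in\mathbb R^m$ with $z\sim\mathcal N(0,I)$. We consider two robust risks,

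$$
R_\epsilon(f)=\mathbb E\sup_{\|e\|\le\epsilon}\|f(y+e)-x\|^2,
\qquad
\bar R_\epsilon(f)=\sup_{\mathbb E\|e\|^2\le\epsilon^2}\mathbb E\|f(y+e)-x\|^2 .
$$

The first gives the adversary a budget *per sample* and is the risk used in [KSH23]. In the second, $e$ is any random vector jointly distributed with $(x,z)$, and the budget holds *on average*. We write $R^*_\epsilon$ and $\bar R^*_\epsilon$ for the infima over all Borel estimators. Jittering instead minimizes

$$
J_{\sigma_w}(f)=\mathbb E\|f(y+w)-x\|^2,\qquad w\sim\mathcal N(0,\sigma_w^2I).
$$

**Results for denoising.** Let $\operatorname{mmse}(t)$ be the minimum mean-squared error at noise level $t$, with no adversary. Define an effective noise level $\tau>\sigma$ and a jittering level $\sigma_w$ by

$$
\Big(1-\frac\sigma\tau\Big)^2\operatorname{mmse}(\tau)=\epsilon^2,
\qquad
\sigma_w^2=\sigma(\tau-\sigma). \tag{1}
$$

Theorem 1 shows that, for every prior, no estimator has risk $\bar R_\epsilon$ below $\operatorname{mmse}(\tau)$, while the minimizer of $J_{\sigma_w}$ has risk at most $(1+\sqrt5)^2\operatorname{mmse}(\tau)$. Near-optimality extends to per-sample budgets under a moment condition, and we show that some condition is needed there.

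**Results for general inverse problems.** Theorem 2 shows that the worst-case price of jittering is of order $K^2$, where $K$ is the condition number of $\mathcal A$ on the support of the prior. Theorem 3 shows that $\delta m$ additional Gaussian measurements remove the dependence on conditioning, for every prior and every, possibly nonlinear, forward map. In compressive sensing, jittering with $(1+\delta)m$ measurements therefore competes with every decoder that uses $m$.

These results are consistent with the pattern observed in [KSH23], where jittering matched adversarial training for denoising but left a gap for deconvolution and MRI.

## 2 Related work

**Jittering.** Training with noise is a classical regularizer [Bis95], and Genzel et al. [GMM23] identified it empirically as a source of robustness in inverse problems. The closest work is [KSH23]. Our rule (1) reduces to its formula for the jittering level in the subspace model.

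**Distributionally robust estimation.** The risk $\bar R_\epsilon$ is a Wasserstein robust risk in which only the measurement is transported. Van Maarschalkerwaart et al. [MMBC26] study it for general priors and bound it by $(\sqrt{R_0(f)}+L\epsilon)^2$ for $L$-Lipschitz estimators. For Wasserstein balls around Gaussian distributions, Nguyen et al. [NSKM23] show that affine estimators are optimal. Chao and Dobriban [CD23] obtain lower bounds in location and regression models from attacks that rescale the noise. Our attack also rescales the noise, but uses the posterior mean so that its cost adapts to the prior. In a related spirit, Yu and Zadik [YZ26] derive the failure of stable algorithms from the growth of the MMSE under added noise. We are not aware of an earlier published guarantee that compares jittering with the optimal robust estimator for general priors.

**Tempered posteriors.** The minimizer of the jittering risk is the mean of a tempered posterior. Tempering is known to give oracle inequalities with a complexity term that depends on the prior mass near the truth [LB06, DT08, BPY19]. We instead compare the tempered posterior directly with an exact posterior at a higher noise level.

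**Compressive sensing with general priors.** Jalal et al. [JKDP21] show that posterior sampling competes with any decoder under random noise. They require a bounded prior and oversampling by a factor logarithmic in the signal-to-noise ratio, and they allow the competitor an arbitrary matrix. Against competitors with Gaussian matrices, Corollary 3 needs oversampling only by $1+\delta$ and allows adversarial perturbations. Our proof shares with theirs the idea of offsetting an $e^{O(m)}$ change of measure by a Gaussian small-ball estimate.

## 3 Theory for robust reconstruction with an arbitrary prior

### 3.1 Problem setup

The signal has distribution $\pi$ with variance $V=\mathbb E\|x-\mathbb Ex\|^2\in(0,\infty)$ and is independent of $z$. The map $\mathcal A$ is Borel, and $\sigma,\epsilon>0$. For $s>0$ and $u\in\mathbb R^m$, define

$$
\mu_{s,u}(dx')\propto\exp\Big(-\frac{\|u-\mathcal A(x')\|^2}{2s^2}\Big)\pi(dx'),
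\qquad
f_s(u)=\int x'\,\mu_{s,u}(dx').
$$

For $s^2=\sigma^2+\sigma_w^2$, the function $f_s$ is the conditional mean of $x$ given $y+w$. It is thus the unique continuous minimizer of $J_{\sigma_w}$, and we call it the *jittering estimator*. Standard training gives $f_\sigma$, and we set $f_\infty\equiv\mathbb Ex$. In this notation,

$$
\operatorname{mmse}(t)=\mathbb E\|f_t(\mathcal A(x)+tz)-x\|^2 .
$$

For continuous $f$, a worst-case perturbation can be selected measurably, so $R_\epsilon(f)\le\bar R_\epsilon(f)$. Every upper bound on $\bar R_\epsilon(f_s)$ below therefore also bounds $R_\epsilon(f_s)$.

### 3.2 Denoising

In this subsection $\mathcal A$ is the identity.

**Theorem 1.** *Let $\epsilon^2<V$. Then (1) has a unique solution $\tau\in(\sigma,\infty)$, and the jittering estimator with $s^2=\sigma^2+\sigma_w^2=\sigma\tau$ satisfies*

$$
\operatorname{mmse}(\tau)\;\le\;\bar R^*_\epsilon\;\le\;\bar R_\epsilon(f_s)\;\le\;(1+\sqrt5)^2\operatorname{mmse}(\tau).
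$$

*If $\epsilon^2\ge V$, then $f_\infty$ minimizes $\bar R_\epsilon$.*

Up to a universal constant, the adversary has the same effect as raising the noise level from $\sigma$ to $\tau$. The theorem prescribes training at the geometric mean of the two levels. This choice depends only on the ordinary denoising curve, so no attacks need to be computed to find it.

For the subspace model $x\sim\mathcal N(0,\frac{\sigma_c^2}{d}UU^T)$, where $U$ has $d$ orthonormal columns, equation (1) gives

$$
\sigma_w^2=\frac{\epsilon^2d\sigma^2+\sigma\sqrt d\,\sigma_c\,\epsilon\sqrt{\sigma_c^2-\epsilon^2+d\sigma^2}}{d(\sigma_c^2-\epsilon^2)} .
$$

With $\sigma^2=\sigma_z^2/n$, this is exactly the level in [KSH23, Corollary 1].

The proof, in Appendix A, rests on two identities. For the lower bound, an explicit attack turns $y$ into a function of $x+\tau z$. For the upper bound, the jittered posterior at $y+e$ equals the exact posterior at $x+\tau z$, reweighted by a decreasing function of the distance to a point near $x$. Such a reweighting cannot increase the mean-squared distance to that point, however unlikely the input $y+e$ was during training. No Lipschitz bound on $f_s$ is used.

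#### 3.2.1 Per-sample budgets and training distributions

The attack has random energy. When this energy is reasonably concentrated, truncating the attack gives a lower bound on $R^*_\epsilon$ as well.

**Corollary 1.** *Let $\epsilon^2<V$.*

*(a) Suppose that $x$ has $n$ i.i.d. entries from a fixed distribution, and that $\sigma$ and $\epsilon^2/n$ are fixed. The estimator in Theorem 1 satisfies*

$$
\limsup_{n\to\infty}R_\epsilon(f_s)/R^*_\epsilon\le(1+\sqrt5)^2 .
$$

*(b) For a general prior and $\beta\ge1$, let $\tau$ solve (1) with $\epsilon^2$ replaced by $\epsilon^2/(4\beta)$. If $\mathbb E\|f_\tau(x+\tau z)-x\|^4\le\beta\operatorname{mmse}(\tau)^2$, then $R_\epsilon(f_{\sqrt{\sigma\tau}})\le54\beta R^*_\epsilon$.*

It also suffices to train on an approximation of the prior, such as the empirical distribution of a sufficiently large dataset.

**Corollary 2.** *Let $\epsilon^2<V$, and let $\hat\pi$ be within $2$-Wasserstein distance $\epsilon$ of $\pi$. Let $\hat f$ be the estimator of Theorem 1 for the prior $\hat\pi$ and budget $2\epsilon$. Then $\bar R_\epsilon(\hat f)\le200\,\bar R^*_\epsilon$, where both risks are taken under $\pi$.*

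#### 3.2.2 Sharpness

**Proposition 1.** *With suprema taken over all denoising problems $(n,\pi,\sigma,\epsilon)$:*

*(a) $\sup R_\epsilon(f_\sigma)/\inf_{s\ge\sigma}\bar R_\epsilon(f_s)=\infty$;*

*(b) $\sup\inf_{s\ge\sigma}\bar R_\epsilon(f_s)/\bar R^*_\epsilon\ge4$;*

*(c) $\sup\inf_{s\ge\sigma}R_\epsilon(f_s)/R^*_\epsilon=\infty$.*

By (a), standard training can be arbitrarily worse than jittering under either risk. By (b) and Theorem 1, the worst-case price of jittering in root-mean-squared error lies between $2$ and $1+\sqrt5$. By (c), a purely multiplicative guarantee for per-sample budgets requires an assumption on the prior, as in Corollary 1.

### 3.3 General inverse problems

**The price of ill-conditioning.** We say that $\mathcal A$ has condition number at most $K$ on the prior if, for some $a>0$,

$$
a\|x-x'\|\le\|\mathcal A(x)-\mathcal A(x')\|\le Ka\|x-x'\|
\quad\text{for all }x,x'\in\operatorname{supp}\pi .
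$$

This covers underdetermined operators with a restricted isometry property.

**Theorem 2.** *If $\mathcal A$ has condition number at most $K$ on the prior, then some $s\in(\sigma,\infty]$ satisfies*

$$
\bar R_\epsilon(f_s)\le(1+\sqrt5)^2K^2\,\bar R^*_\epsilon .
$$

*Conversely, for every $K\ge1$ there is a deconvolution problem with condition number $K$ and $m\sigma^2=\epsilon^2$ in which a linear estimator $g$ has $\bar R_\epsilon(g)\le5\epsilon^2$, while $R_\epsilon(f_s)\ge K^2\epsilon^2/2$ for every $s$.*

**Random measurements remove this price.** Let $\mathcal A$ now be arbitrary. Append $k$ measurements by setting

$$
\mathcal B(x)=(\mathcal A(x),Gx)\in\mathbb R^N,\qquad N=m+k,
$$

where $G\in\mathbb R^{k\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries. All $N$ measurements have noise level $\sigma$. The adversary knows $G$ and has the proportionally larger budget $\epsilon'=\epsilon\sqrt{N/m}$. A superscript $\mathcal B$ refers to this augmented problem.

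**Theorem 3.** *There is a universal constant $C$ such that for every prior, every forward map $\mathcal A$, and every $k\ge32$, the choice $s=4\max(\sigma,\epsilon/\sqrt m)$ gives*

$$
\mathbb E_G\,R^{\mathcal B}_{\epsilon'}(f^{\mathcal B}_s)\le C^{1+m/k}\big(R^*_\epsilon+m\sigma^2+\epsilon^2\big),
$$

*where $R^*_\epsilon$ is the optimal robust risk of the original problem.*

Both sides use per-sample budgets, and the jittering level does not depend on the prior. The additive term is the total energy of the noise and the perturbation. By the example in Theorem 2, no such bound holds without the additional measurements. The constant $C$ from our proof is large.

**Compressive sensing.** Consider measurements $Ax+\xi$, where $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries and $\xi\sim\mathcal N(0,\sigma_z^2I/m)$. Let $R^{(m)}_\epsilon$ denote the per-sample robust risk averaged over $A$. Estimators and perturbations may depend on $A$.

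**Corollary 3.** *Let $N=(1+\delta)m\ge m+32$, and let $f$ be the jittering estimator for $N$ measurements with $s^2=16\max(\sigma_z^2,\epsilon^2)/N$. For every prior and every decoder $g$ that uses $m$ measurements,*

$$
R^{(N)}_\epsilon(f)\le C^{1+1/\delta}\big(R^{(m)}_\epsilon(g)+\sigma_z^2+\epsilon^2\big).
$$

This follows by applying Theorem 3 for each $A$, averaging, and multiplying the augmented measurements by $\sqrt{m/N}$.

## 4 Conclusion

The robustness of jittering does not depend on Gaussian signals or linear estimators. For denoising with an average budget, it is optimal up to a universal constant for every prior. Beyond denoising, its worst-case loss is governed by conditioning and is removed by a fraction of random measurements.

Our guarantees concern the exact minimizer of the jittering risk, for the prior or an approximation of it. They do not certify a network that only approximately minimizes this risk, since such a network may differ from $f_s$ away from the training distribution. The exact worst-case price of jittering for denoising also remains open.

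## A Proof of Theorem 1

We prove the two main lemmas for a general forward map, since they also give Theorem 2. Assume that $b=\mathcal A(x)$ has variance $V_b\in(0,\infty)$. For $\tau>\sigma$, define

$$
\theta=1-\frac\sigma\tau,\qquad
y_\tau=b+\tau z,\qquad
\hat b_\tau=\mathbb E[b\mid y_\tau],\qquad
Q(\tau)=\mathbb E\|\hat b_\tau-b\|^2 .
$$

Here $y_\tau$ and $y=b+\sigma z$ share the same noise vector $z$. For denoising, $Q=\operatorname{mmse}$.

### A.1 Lower bounding the risk

**Lemma 1.** *If $\theta^2Q(\tau)\le\epsilon^2$, then $\bar R^*_\epsilon\ge\operatorname{mmse}(\tau)$.*

*Proof.* The perturbation $e=\theta(\hat b_\tau-b)$ has average energy $\theta^2Q(\tau)$. Since $(1-\theta)\tau=\sigma$,

$$
y+e=(1-\theta)y_\tau+\theta\hat b_\tau . \tag{2}
$$

Thus, for any estimator $f$, the estimate $f(y+e)$ is a function of $y_\tau$. Its mean-squared error is at least $\operatorname{mmse}(\tau)$. ∎

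### A.2 Upper bound for the risk of the jittering estimator

**Lemma 2.** *Let $\tau>\sigma$ be arbitrary, $s^2=\sigma\tau$, and $r=\epsilon/\theta$. Let $\mathbb E\|e\|^2\le\epsilon^2$, and, given $(x,z,e)$, draw $x'\sim\mu_{s,y+e}$. Then*

$$
\big(\mathbb E\|\mathcal A(x')-b\|^2\big)^{1/2}\le r+\sqrt{Q(\tau)+\big(\sqrt{Q(\tau)}+r\big)^2}. \tag{3}
$$

*Proof.* Fix $(x,z,e)$ and write $\Delta=\mathcal A(x')-b$. The measures $\mu=\mu_{s,y+e}$ and $\nu=\mu_{\tau,y_\tau}$ satisfy

$$
\frac{d\mu}{d\pi}\propto\exp\Big(-\frac{\|\Delta\|^2}{2s^2}+\frac{\sigma\langle\Delta,z\rangle}{s^2}+\frac{\langle\Delta,e\rangle}{s^2}\Big),
\qquad
\frac{d\nu}{d\pi}\propto\exp\Big(-\frac{\|\Delta\|^2}{2\tau^2}+\frac{\langle\Delta,z\rangle}{\tau}\Big).
$$

We have $\sigma/s^2=1/\tau$ and $1/s^2-1/\tau^2=\theta/s^2$. The terms containing $z$ therefore cancel in the ratio. Completing the square gives

$$
\frac{d\mu}{d\nu}\propto W:=\exp\Big(-\frac{\theta D}{2s^2}\Big),
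\qquad
D(x')=\|\mathcal A(x')-c\|^2,\qquad c=b+\frac e\theta .
$$

Since $W$ is a decreasing function of $D$, we have $(D(x')-D(x''))(W(x')-W(x''))\le0$ for all $x',x''$. Integrating against $\nu\otimes\nu$ yields $\int DW\,d\nu\le\int D\,d\nu\int W\,d\nu$. Hence

$$
\int D\,d\mu\le\int D\,d\nu=\int\|\mathcal A(x')-\hat b_\tau\|^2\,\nu(dx')+\|\hat b_\tau-c\|^2 .
$$

Now take expectations over $(x,z,e)$. Because $\nu$ is the posterior given $y_\tau$, the first term has expectation $Q(\tau)$. Since $\mathbb E\|c-b\|^2\le r^2$, the second has expectation at most $(\sqrt{Q(\tau)}+r)^2$. The triangle inequality in $L^2$, applied to $\mathcal A(x')-b=(\mathcal A(x')-c)+(c-b)$, gives (3). ∎

For denoising, Jensen's inequality shows that the right side of (3) bounds $\bar R_\epsilon(f_s)^{1/2}$.

### A.3 Matching the bounds

**Lemma 3.** *The function $\tau\mapsto(1-\sigma/\tau)^2Q(\tau)$ is a continuous, strictly increasing bijection from $(\sigma,\infty)$ to $(0,V_b)$.*

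*Proof.* The function $Q$ is nondecreasing, because a higher noise level can be simulated by adding independent noise. It is positive, because every posterior is equivalent to the prior.

For fixed $(b,z)$, the vector $\hat b_\tau$ is the mean of $\mathcal A(x')$ under $\pi$ reweighted by $\exp(-\|z+(b-\mathcal A(x'))/\tau\|^2/2)\le1$. By dominated convergence, it is continuous in $\tau$ and tends to $\mathbb Eb$ as $\tau\to\infty$. The variables $\|\hat b_\tau\|^2\le\mathbb E[\|b\|^2\mid y_\tau]$ are uniformly integrable. Thus $Q$ is continuous and tends to $V_b$. ∎

If $\epsilon^2<V$, Lemma 3 gives a unique solution of (1). At this solution, $r^2=\operatorname{mmse}(\tau)$. Lemma 1 gives the lower bound in Theorem 1, and the right side of (3) equals $(1+\sqrt5)\sqrt{\operatorname{mmse}(\tau)}$.

If $\epsilon^2\ge V$, the perturbation $e=\mathbb Ex-x$ makes the measurement independent of $x$. Every estimator then has risk at least $V$, which $f_\infty$ attains. ∎

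## B Additional proofs for denoising

### B.1 Proof of Corollary 1

For any $\tau>\sigma$, let $d=x-f_\tau(y_\tau)$ and $r=\epsilon/\theta$. We claim that

$$
R^*_\epsilon\ge\operatorname{mmse}(\tau)-2\,\mathbb E\big[\|d\|^2\mathbf 1\{\|d\|>r\}\big]. \tag{4}
$$

The attack $e=-\theta d$ is feasible on the event $\mathcal E=\{\|d\|\le r\}$. By (2), every estimator has per-sample risk at least $\mathbb E[\mathbf 1_{\mathcal E}\|v-d\|^2]$ for some function $v$ of $y_\tau$.

Write $\mathbb E'$ for expectation given $y_\tau$, and set

$$
p=\mathbb E'\mathbf 1_{\mathcal E},\qquad
u=\mathbb E'[\mathbf 1_{\mathcal E}d],\qquad
B=\mathbb E'[\mathbf 1_{\mathcal E^c}\|d\|^2].
$$

Then $\|u\|\le pr$. Since $\mathbb E'd=0$, also $\|u\|=\|\mathbb E'[\mathbf 1_{\mathcal E^c}d]\|\le B/r$. For $p>0$, minimizing over $v$ gives

$$
\mathbb E'[\mathbf 1_{\mathcal E}\|v-d\|^2]\ge\mathbb E'[\mathbf 1_{\mathcal E}\|d\|^2]-\frac{\|u\|^2}{p}\ge\mathbb E'\|d\|^2-2B .
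$$

For $p=0$ the last expression is nonpositive, so the bound holds as well. Taking expectations proves (4).

*(a)* The solution $\tau$ of (1) does not depend on $n$. Apply (4) at a level $\tau'\in(\sigma,\tau)$. By the law of large numbers, $\|d\|^2/n$ converges in $L^1$ to the constant $\operatorname{mmse}(\tau')/n$. By Lemma 3, this constant is strictly less than $r^2/n$. The last term in (4) is therefore $o(n)$. Letting $\tau'\uparrow\tau$ gives $\liminf_n R^*_\epsilon/\operatorname{mmse}(\tau)\ge1$, and Theorem 1 concludes the proof.

*(b)* Write $M=\operatorname{mmse}(\tau)$, so that $r^2=4\beta M$. The expectation in (4) is at most $\beta M^2/r^2=M/4$, and hence $R^*_\epsilon\ge M/2$. By (3), $R_\epsilon(f_{\sqrt{\sigma\tau}})\le(2+\sqrt{10})^2\beta M\le27\beta M$. ∎

### B.2 Proof of Corollary 2

Write $L^\pi_a(f)=\bar R_a(f)^{1/2}$ under the prior $\pi$, and $L^*=(\bar R^*_\epsilon)^{1/2}$. Couple $x\sim\pi$ and $\tilde x\sim\hat\pi$ optimally and independently of $z$. Treating $x-\tilde x$ as part of the perturbation gives

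$$
L^\pi_a(f)\le L^{\hat\pi}_{a+\epsilon}(f)+\epsilon
$$

for all $f$ and $a$, and likewise with the priors exchanged.

Running an attack of budget $3\epsilon$ with probability $1/9$ shows that $L^\pi_{3\epsilon}(f)\le3L^\pi_\epsilon(f)$. Moreover, $L^*\ge\epsilon$ by (1) and Theorem 1. Applying Theorem 1 to $\hat\pi$, we obtain

$$
L^\pi_\epsilon(\hat f)\le(1+\sqrt5)\inf_fL^{\hat\pi}_{2\epsilon}(f)+\epsilon\le(1+\sqrt5)(3L^*+\epsilon)+\epsilon\le14L^* .\qquad∎
$$

### B.3 Proof of Proposition 1

*(a)* Fix $\delta\in(0,1)$ and $\sigma=1$, and let $n\to\infty$. Define $D$ by $(1-\delta)D=\sqrt{2\log n}$, and set $\epsilon=\delta^2D$. Let $x=0$ with probability $1/2$. Otherwise let $x$ be uniform on $Dv_1,\dots,Dv_n$, where the $v_i$ are the standard basis vectors.

Under $\mu_{1,u}$, the odds of $Dv_i$ against $0$ are $n^{-1}\exp(Du_i-D^2/2)$. When $x=0$, the adversary adds $\epsilon$ to the largest coordinate of $z$. That coordinate is $(1-\delta+o_P(1))D$, so its log-odds become

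$$
D^2\Big(-\frac{(1-\delta)^2}2+1-\delta+\delta^2-\frac12+o_P(1)\Big)=D^2\Big(\frac{\delta^2}2+o_P(1)\Big).
$$

The sum of the other odds has expectation at most one. The posterior thus concentrates on a nonzero atom, and $R_\epsilon(f_1)\ge(\frac12-o(1))D^2$.

Now take $\tau=1/(1-\delta/2)$. Since $\tau(1-\delta)<1$, thresholding the largest coordinate of $y_\tau$ identifies $x$ with probability tending to one. Hence $\operatorname{mmse}(\tau)=o(D^2)$. Equation (3) with $r=2\delta D$ gives $\bar R_\epsilon(f_{\sqrt\tau})\le(16\delta^2+o(1))D^2$. The claim follows because $\delta$ is arbitrary.

*(b)* Let $x$ be uniform on $\{-1,1\}$, set $\sigma=\epsilon^2$, and let $\epsilon\to0$. The identity estimator shows that $\bar R^*_\epsilon\le(\epsilon+\epsilon^2)^2$. Here $f_s(u)=\tanh(u/s^2)$.

Fix $\delta>0$. For $s\ge\delta$ and small $\epsilon$, the unperturbed risk is at least $\frac12(1-\tanh(2/\delta^2))^2$, which does not tend to zero. For $s\le\delta$, the adversary replaces $y$ by $-\delta x$, independently with probability $\epsilon^2/((1+\delta)^2+\sigma^2)$. This meets the budget, and each replacement causes squared error at least $(1+\tanh(1/\delta))^2$. The ratio is thus asymptotically at least $(1+\tanh(1/\delta))^2/(1+\delta)^2$, which tends to $4$ as $\delta\to0$.

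*(c)* Let $\epsilon=1$ and $p\in(0,1/2)$. The prior has mass $p$ at $1/2$ and mass $(1-p)/2$ at each of $0$ and $-2-2\delta$, where $\delta\le1/4$ is chosen below.

There is $s_0=s_0(p)>0$, independent of $\delta$, such that $f_s(1/2)\ge1/4$ for all $s\le s_0$. For $s\ge s_0$, the derivative of $f_s$ is the posterior variance divided by $s^2$, and so is at most $9/(4s_0^2)$. Choose $\delta\le s_0^2/9$. Then $f_s(-1+\delta)$ and $f_s(-1-3\delta)$ differ by at most $1$. Consequently, either the first is at least $1/2$ away from $0$, or the second is at least $1/2$ away from $-2-2\delta$.

For every $s$, some input within distance $1-\delta$ of one of these two atoms thus gives error at least $1/4$ for that atom. Choose $\sigma$ with $\mathbb P(\sigma|z|\ge\delta)\le p/9$. The adversary can reach this input whenever $\sigma|z|<\delta$, so $R_1(f_s)\ge1/128$ for all $s$. In contrast, rounding to the nearer of $0$ and $-2-2\delta$ has risk at most $p/4+p$. Let $p\to0$. ∎

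## C Proofs for general inverse problems

### C.1 Proof of Theorem 2

**Upper bound.** If $\epsilon^2\ge V_b$, the attack $e=\mathbb Eb-b$ shows that $f_\infty$ is optimal. Otherwise, Lemma 3 gives $\tau$ with $\theta^2Q(\tau)=\epsilon^2$. For $s^2=\sigma\tau$, Jensen's inequality, the lower Lipschitz bound, and Lemma 2 yield

$$
\bar R_\epsilon(f_s)\le(1+\sqrt5)^2Q(\tau)/a^2 .
$$

Let $x_1,x_2$ be independent draws from the posterior given $y_\tau$. Then

$$
2Q(\tau)=\mathbb E\|\mathcal A(x_1)-\mathcal A(x_2)\|^2\le K^2a^2\,\mathbb E\|x_1-x_2\|^2=2K^2a^2\operatorname{mmse}(\tau).
$$

Finally, $\operatorname{mmse}(\tau)\le\bar R^*_\epsilon$ by Lemma 1.

**Lower bound.** Let $m=n\ge K^4$ be even, and let $v_j=(-1)^j/\sqrt n$. The matrix $A=I-(1-1/K)vv^T$ is a circular convolution with condition number $K$. Take $\sigma^2=\epsilon^2/n$ and $x\sim\mathcal N(0,\epsilon^2K^{-2}A^{-2})$.

Since $Ax$ is isotropic, $f_s(u)=\alpha A^{-1}u$ for some $\alpha\in[0,1]$. We have $\mathbb E\|x\|^2\ge n\epsilon^2/K^2\ge K^2\epsilon^2$. The fixed perturbation $e=\epsilon v$ therefore gives

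$$
R_\epsilon(f_s)\ge(1-\alpha)^2\,\mathbb E\|x\|^2+\alpha^2K^2\epsilon^2\ge K^2\epsilon^2/2 .
$$

The estimator $g(u)=(I-vv^T)u$ has error $(I-vv^T)(\sigma z+e)-vv^Tx$. The two parts are orthogonal and have average energies at most $4\epsilon^2$ and $\epsilon^2$. ∎

### C.2 Proof of Theorem 3

Let $\rho=\max(\sigma,\epsilon/\sqrt m)$, so that $s=4\rho$ and $\epsilon'\le\rho\sqrt N$. Select a measurable worst-case perturbation $e=e(G,x,z)$ for $f_s^{\mathcal B}$. Given $(G,x,z)$, draw $x'\sim\mu^{\mathcal B}_{s,u}$, where $u=\mathcal B(x)+\sigma z+e$.

Fix any estimator $g$ for the original problem with $R_\epsilon(g)<\infty$. By Jensen's inequality, it suffices to prove

$$
\mathbb E\|x'-x\|^2\le C^{N/k}\big(R_\epsilon(g)+ms^2\big). \tag{5}
$$

Throughout, $h=\|\mathcal B(x')-\mathcal B(x)\|^2/s^2$, and $C_0,C_1,\dots$ are universal constants.

**Step 1: The attacked sample is dominated by the prior.** We show that for fixed $G$ and every measurable $F\ge0$,

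$$
\mathbb E\big[\exp(h/8)F(x')\mid G\big]\le C_0^N\int F\,d\pi . \tag{6}
$$

Partition $\mathbb R^N$ into a grid of cubes of side $s$. Let $S(x)$ be the set of signals that $\mathcal B$ maps to the same cube as $x$. Almost surely, $\pi(S(x))>0$.

Put $\eta=\sigma z+e$. For $x''\in S(x)$ we have $\|u-\mathcal B(x'')\|^2\le2\|\eta\|^2+2Ns^2$, which bounds the normalizing constant of $\mu^{\mathcal B}_{s,u}$ from below. Also, $\|u-\mathcal B(x')\|^2\ge s^2h/2-\|\eta\|^2$. Together these give

$$
\frac{d\mu^{\mathcal B}_{s,u}}{d\pi}(x')\le\frac1{\pi(S(x))}\exp\Big(-\frac h4+\frac{3\|\eta\|^2}{2s^2}+N\Big).
$$

For every feasible $e$, we have $3\|\eta\|^2/(2s^2)\le\frac3{16}(\|z\|^2+N)$. Moreover, $\mathbb E\exp(\frac3{16}\|z\|^2)=(8/5)^{N/2}$. The left side of (6) is therefore at most

$$
\exp(2N)\int F(x')\left(\int\frac{\exp(-h/8)}{\pi(S(x))}\,\pi(dx)\right)\pi(dx').
$$

Each cube contributes to the inner integral at most the supremum of $\exp(-\|v-\mathcal B(x')\|^2/(8s^2))$ over its points $v$. Summing coordinatewise bounds the total by $(1+2\sum_{j\ge0}\exp(-j^2/8))^N\le9^N$. This proves (6).

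**Step 2: Reference reconstructions.** Let $\xi\in\mathbb R^m$ be the sum of an $\mathcal N(0,\sigma^2I)$ vector and an independent vector uniform on $[-\epsilon/\sqrt m,\epsilon/\sqrt m]^m$. Let $\xi'$ be an independent copy, with both independent of all other variables. Define

$$
\hat x=g(\mathcal A(x)+\xi),\qquad \hat x'=g(\mathcal A(x')+\xi').
$$

The uniform part is a feasible perturbation, so $\mathbb E\|\hat x-x\|^2\le R_\epsilon(g)$.

Each coordinate of $\xi$ has density at most

$$
\frac1{2\rho}\exp\Big(-\frac{(|t|-\rho)_+^2}{2\rho^2}\Big)\le\frac1\rho\exp\Big(-\frac{t^2}{4\rho^2}\Big).
$$

If $\rho=\sigma$, the first bound follows by averaging shifted Gaussian densities. Otherwise the density is $\mathbb P(|t-\sigma z_1|\le\rho)/(2\rho)$, and it follows from the Gaussian tail bound.

In particular, the density $q$ of $\xi$ satisfies $q(v)\le(4/s)^m\exp(-\|v\|^2/(8s^2))$. Let $q_0$ be the density of $\mathcal N(0,8s^2I)$. Since $\|v-\mathcal A(x')\|^2\ge\frac12\|v-\mathcal A(x)\|^2-s^2h$,

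$$
q(v-\mathcal A(x'))\le C_1^m\exp(h/8)\,q_0(v-\mathcal A(x)). \tag{7}
$$

The same holds with $x$ and $x'$ exchanged.

**Step 3: A deterministic error bound.** Define

$$
|v|_G=\sqrt{m/k}\,\|Gv\|,\qquad \gamma(v)=\max\big(1,\|v\|/|v|_G\big),\qquad\gamma(0)=1 .
$$

Set

$$
T=\sqrt m\,s+\|x-\hat x\|+|x-\hat x|_G,
\qquad
T'=\sqrt m\,s+\|x'-\hat x'\|+|x'-\hat x'|_G,
$$

and $\Gamma=\max\big(\gamma(\hat x'-x),\gamma(\hat x-x')\big)$. Step 4 shows in particular that $\Gamma$ is almost surely finite. The triangle inequality gives

$$
\|x'-x\|\le\|x'-\hat x'\|+\Gamma\big(|\hat x'-x'|_G+|x'-x|_G\big).
$$

Since $|x'-x|_G\le\sqrt m\,s\sqrt{h/k}$, the right side is at most $\Gamma\sqrt{1+h/k}\,T'$. Exchanging the roles of $x$ and $x'$, we obtain

$$
\|x'-x\|^2\le\Gamma^2(1+h/k)\min(T,T')^2 . \tag{8}
$$

For fixed $v$, the variable $|v|_G^2$ is distributed as $\|v\|^2\chi_k^2/k$. As $G$ is independent of $(x,\xi)$,

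$$
\mathcal R:=\mathbb ET^2\le3ms^2+6R_\epsilon(g). \tag{9}
$$

**Step 4: Controlling $\Gamma$.** The vectors that define $\Gamma$ depend on $G$ through $x'$. We remove this dependence using (6) and (7). With an independent $\zeta\sim q_0$, define

$$
\Phi(G,x)=\mathbb E_{\xi,\zeta}\Big[\gamma\big(g(\mathcal A(x)+\zeta)-x\big)^{k/4}\,T^2\Big].
$$

The Chernoff bound gives $\mathbb P(\chi_k^2\le tk)\le\exp(k/2)\,t^{k/2}$ for $t\le1$. For a fixed $v$, it follows that

$$
\mathbb E_G\,\gamma(v)^{k/2}\le\int_0^\infty\min\big(1,\exp(k/2)\lambda^{-2}\big)\,d\lambda=2\exp(k/4).
$$

Since $\mathbb E(\chi_k^2/k)^2\le3$, we also have

$$
(\mathbb E_GT^4)^{1/4}\le3\big(\sqrt m\,s+\|x-\hat x\|\big)\le3(\mathbb E_GT^2)^{1/2}.
$$

Cauchy–Schwarz in $G$, for fixed $(x,\xi,\zeta)$, now gives $\mathbb E\,\Phi(G,x)\le C_2^k\mathcal R$.

Apply (7) first to the integration over $\xi'$, and then, with $x$ and $x'$ exchanged, to the integration over $\xi$. This gives

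$$
\mathbb E\big[\exp(-h/8)\,\gamma(\hat x'-x)^{k/4}\,T^2\big]\le C_1^m\,\mathbb E\,\Phi(G,x),
$$

$$
\mathbb E\big[\exp(-h/8)\,\gamma(\hat x-x')^{k/4}\,T'^2\big]\le C_1^m\,\mathbb E\,\Phi(G,x').
$$

By (6), $\mathbb E\,\Phi(G,x')\le C_0^N\,\mathbb E\,\Phi(G,x)$. Adding the two bounds yields

$$
\mathbb E\big[\exp(-h/8)\,\Gamma^{k/4}\min(T,T')^2\big]\le C_3^N\mathcal R . \tag{10}
$$

**Step 5: Removing the exponential factors.** Define

$$
\tilde{\mathbb E}[X]=\mathbb E\big[X\min(T,T')^2\big]/\mathcal R .
$$

This is integration against a measure of mass at most one. Equation (6) with $F(x')=\mathbb E_{\xi'}T'^2$, and equation (10), give

$$
\tilde{\mathbb E}\exp(h/8)\le C_0^N,
\qquad
\tilde{\mathbb E}\big[\exp(-h/8)\,\Gamma^{k/4}\big]\le C_3^N .
$$

By Cauchy–Schwarz, $\tilde{\mathbb E}\,\Gamma^{k/8}\le C_4^N$. Since $k\ge32$, Hölder's inequality gives $\tilde{\mathbb E}\,\Gamma^4\le C_4^{32N/k}$.

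The first bound also shows that the event $\{h>8N\log C_0+8t\}$ has mass at most $\exp(-t)$. Hence $\tilde{\mathbb E}(1+h/k)^2\le C_5(N/k)^2$. Applying Cauchy–Schwarz to (8),

$$
\mathbb E\|x'-x\|^2\le\mathcal R\,\big(\tilde{\mathbb E}\,\Gamma^4\big)^{1/2}\big(\tilde{\mathbb E}(1+h/k)^2\big)^{1/2}\le C_6^{N/k}\,\mathcal R .
$$

Together with (9), this proves (5). Taking the infimum over $g$ and using $ms^2\le16(m\sigma^2+\epsilon^2)$ completes the proof. ∎
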